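# A Short Proof of the Query–Key Gradient Transition in Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main result of *How Query–Key Initialization Shapes Gradients and Training in Transformers* (Anonymous, 2026). The result consists of a gradient-norm recurrence for softmax attention and a transition of its query–key (QK) term at logit variance $2\ln T$, where $T$ is the sequence length. The original proof of the transition imports the Poisson–Dirichlet limit of the random energy model and the moment formulas for that law. We prove it from scratch in about a page, using Gaussian integration by parts and Jensen's inequality. The key observation is that the squared norm of the softmax Jacobian is a divergence, so its expectation is a weighted mean of the logits. The argument also covers the critical variance and is uniform over all larger ones. The recurrence follows from one trace identity in place of separate calculations for each gradient.

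## 1 Introduction

The initial size of the query and key weights determines how strongly an attention layer amplifies gradients. Anonymous (2026), which we call *the source paper*, makes this precise in two theorems. Its Theorem 3.3 expresses the gradient second moments through two statistics of softmax with Gaussian logits of variance $\gamma$: an attention overlap $\mathrm U$ and a Jacobian overlap $\mathrm J$. Its Theorem 4.1 shows that the QK factor $\gamma\mathrm J$ vanishes below $\gamma=2\ln T$ and grows like an explicit multiple of $\ln T$ above it. Together they give gradient explosion at large initialization.

The difficult part is the concentrated regime $\gamma>2\ln T$. There, the source paper invokes the convergence of the ranked attention weights to a Poisson–Dirichlet law and evaluates three moments of that law (Pitman & Yor, 1997). Other routes use Laplace-transform asymptotics or the Ghirlanda–Guerra identities; Appendix A.1 reviews them. Since the theorem concerns the expectation of a single polynomial in the weights, we ask: *can this expectation be computed directly?*

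It can, in three steps. Integration by parts writes both statistics as weighted means of the logits. Jensen's inequality, applied to the probability that two draws from an attention row *differ*, settles the diffuse regime. Finally, the mean attended logit is monotone in $\gamma$, so the diffuse estimate also locates the attended logits in the concentrated regime.

In summary, we prove both theorems with their original hypotheses and constants. Beyond calculus and linear algebra, we use only the multivariate central limit theorem, Jensen's inequality, and Gaussian integration by parts. No lemma of the source paper and no result on the random energy model is assumed.

## 2 Preliminaries

This section fixes the model. Assumptions and theorems carry the same numbers as in the source paper.

**Attention and initialization.** For tokens $X\in\mathbb R^{T\times d}$, the layer computes
$$Q=XW_Q,\quad K=XW_K,\quad G=QK^\top/\sqrt{d_h},\quad A=\operatorname{softmax}(G),\quad X_{\rm out}=AXW_V,$$
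with softmax applied to each row. The matrices $W_Q,W_K\in\mathbb R^{d\times d_h}$ and $W_V\in\mathbb R^{d\times d}$ have mutually independent entries, those of $W_P$ having law $\mathcal N(0,\sigma_P^2/d)$. A dot over a matrix denotes the gradient of the loss with respect to it. We write $Y=\dot X_{\rm out}$ and condition on $X$ and $Y$ throughout.

**Token and gradient geometry.** Let $C_x=(1-x)I_T+x\mathbf 1\mathbf 1^\top$.

**Assumption 2.1** (Symmetry). $XX^\top=dr\,C_c$ and $YY^\top=d\dot r\,C_{\dot c}$.

The source paper writes $(r_{\rm in},c_{\rm in},\dot r_{\rm out},\dot c_{\rm out})$ for $(r,c,\dot r,\dot c)$. Its effective logit variance is $\gamma=\sigma_Q^2\sigma_K^2r^2(1-c)$.

**Attention overlap statistics.** The Jacobian of softmax at a point with output $a$ is $J(a)=\operatorname{Diag}(a)-aa^\top$. This is a covariance matrix, and $J(a)\mathbf 1=0$. Let $z,z'\sim\mathcal N(0,I_T)$ be jointly Gaussian with $\mathbb E[zz'^\top]=\rho I_T$. With $a=\operatorname{softmax}(\sqrt\gamma z)$ and $a'=\operatorname{softmax}(\sqrt\gamma z')$, set
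$$\mathrm U_{\gamma,\rho}=\mathbb E\langle a,a'\rangle,\qquad \mathrm J_{\gamma,\rho}=\mathbb E\langle J(a),J(a')\rangle_F .$$

**Gaussian integration by parts.** If $f:\mathbb R^T\to\mathbb R$ is smooth and bounded with bounded gradient, then $\mathbb E[z_if(z)]=\mathbb E[\partial_if(z)]$.

## 3 The Recurrence: Six Gradients of One Form

Let $a_t$ be row $t$ of $A$, viewed as a column, and let $J_t=J(a_t)$. By the chain rule, the rows of the logit gradient satisfy
$$\dot G_t^\top=J_tXW_VY_t^\top. \tag{1}$$
The input gradient is $\dot X=\dot X^{(V)}+\dot X^{(Q)}+\dot X^{(K)}$. Its three paths and the three weight gradients are
$$\begin{aligned}
\dot X^{(V)}&=A^\top YW_V^\top, & \dot W_V&=X^\top A^\top Y,\\
\dot X^{(Q)}&=\dot GXW_KW_Q^\top/\sqrt{d_h}, & \dot W_Q&=X^\top\dot GXW_K/\sqrt{d_h},\\
\dot X^{(K)}&=\dot G^\top XW_QW_K^\top/\sqrt{d_h},\qquad & \dot W_K&=X^\top\dot G^\top XW_Q/\sqrt{d_h}.
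\end{aligned} \tag{2}$$
We state the source paper's two mean-field assumptions in the form in which its proof applies them.

**Assumption 3.1** (Fresh weights). $Y$ is independent of the layer's weights. In the second moment of each expression in Eq. (2), the weight factors written explicitly are independent copies, and in particular are independent of $(A,\dot G)$.

**Assumption 3.2** (Path orthogonality). Any two of the three input-gradient paths have zero expected inner product.

Let $\dot r_{\rm in}$ and $\dot r_{W_P}$ denote the expected mean squared entry of $\dot X$ and $\dot W_P$.

**Theorem 3.3** (Gradient-norm recurrence, proof in Appendix C). *Suppose Assumptions 2.1, 3.1 and 3.2 hold. Let $d,d_h\to\infty$ with $d/d_h$, $T$, the geometry and the scales $\sigma_P$ fixed. In the limit,*
$$\dot r_{\rm in}=\sigma_V^2\Big[\mathrm U_{\gamma,1}+(T-1)\dot c\,\mathrm U_{\gamma,c}+(2-c)\gamma\mathrm J_{\gamma,1}+(T-1)c\dot c\,\gamma\mathrm J_{\gamma,c}\Big]\dot r, \tag{3}$$
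$$\begin{pmatrix}\dot r_{W_Q}\\ \dot r_{W_K}\end{pmatrix}=\frac d{d_h}\sigma_V^2\begin{pmatrix}\sigma_K^2\\ \sigma_Q^2\end{pmatrix}r^3(1-c)^2\,T\Big[\mathrm J_{\gamma,1}+(T-1)c\dot c\,\mathrm J_{\gamma,c}\Big]\dot r, \tag{4}$$
$$\dot r_{W_V}=rT\Big[(1-c)\big(\mathrm U_{\gamma,1}+(T-1)\dot c\,\mathrm U_{\gamma,c}\big)+c\big(1+(T-1)\dot c\big)\Big]\dot r. \tag{5}$$

Up to transposition, each matrix in Eq. (2) has the form $L^\top MR$, with $M\in\{A,\dot G\}$ and the three factors independent. One calculation therefore gives all six moments.

## 4 The Transition: Both Regimes from One Estimate

We now work with the Gaussian statistics and let the sequence length grow.

**Theorem 4.1** (Two regimes, proof in Appendix D). *Fix $\lambda>0$ and let $\gamma=\lambda\ln T$. As $T\to\infty$,*
$$\gamma\mathrm J_{\gamma,1}\to0\quad\text{if }\lambda<2,\qquad\qquad \frac{\gamma\mathrm J_{\gamma,1}}{\ln T}\to\frac{\sqrt{2\lambda}-2}{3}\quad\text{if }\lambda\ge2. \tag{6}$$
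*Moreover, there is a sequence $\delta_T\to0$ such that, for all $T\ge3$ and all $\gamma\ge2\ln T$,*
$$\big|\mathrm U_{\gamma,1}-(1-\mu)\big|\le\mu\delta_T,\qquad \Big|\mathrm J_{\gamma,1}-\frac{\mu(1-\mu)}3\Big|\le\mu\delta_T,\qquad\text{where }\mu=\sqrt{\frac{2\ln T}\gamma}. \tag{7}$$

The source paper's statement is Eq. (6) for $\lambda\ne2$. The critical case and the uniform bound require no additional argument.

**Where the constant comes from.** The proof rests on two identities that are exact for every $T$ and $\gamma$:
$$\sqrt\gamma\,(1-\mathrm U_{\gamma,1})=\mathbb E\sum_i z_ia_i,\qquad 3\sqrt\gamma\,\mathrm J_{\gamma,1}=\mathbb E\sum_i z_ia_i\big(2a_i-\|a\|_2^2\big). \tag{8}$$
For $\gamma\ge2\ln T$, we show that replacing each $z_i$ by $\sqrt{2\ln T}$ changes these sums by $o(\sqrt{\ln T})$. This gives $1-\mathrm U_{\gamma,1}\approx\mu$ and $3\mathrm J_{\gamma,1}\approx\mu\mathrm U_{\gamma,1}$.

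**Gradient explosion.** Suppose $0\le c<1$ and $\dot c\ge0$, and fix $\sigma_V>0$. Attention rows are nonnegative and Jacobians are positive semidefinite, so no term of Eq. (3) is negative. Hence $\dot r_{\rm in}/\dot r\ge\sigma_V^2\gamma\mathrm J_{\gamma,1}$, which is $\Omega(\ln T)$ for every fixed $\lambda>2$.

## 5 Conclusion and Discussion

The backward transition at $\gamma=2\ln T$, including its constant, requires only the leading-order location of the attended logits. The limiting law of the attention weights is not needed. The Poisson–Dirichlet approach remains more informative, since it describes that whole law. Our argument uses Gaussian logits in an essential way, and the recurrence remains conditional on the source paper's mean-field assumptions.

## References

Anonymous. How query–key initialization shapes gradients and training in Transformers. Submission to ICLR 2027, 2026.

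A. Bovier. *Statistical Mechanics of Disordered Systems: A Mathematical Perspective*. Cambridge University Press, 2006.

S. Chatterjee. The Ghirlanda–Guerra identities without averaging. arXiv:0911.4520, 2009.

Y. Chu and M. Raginsky. Upper and lower bounds on expected soft maxima of Gaussian processes. arXiv:2606.22611, 2026.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24:2613–2626, 1981.

B. Derrida. From random walks to spin glasses. *Physica D*, 107:186–198, 1997.

E. Dinan, S. Yaida, and S. Zhang. Effective theory of Transformers at initialization. arXiv:2304.02034, 2023.

A. Fuchs, A. Joffe, and J. Teugels. Expectation of the ratio of the sum of squares to the square of the sum: Exact and asymptotic results. *Theory of Probability and Its Applications*, 46:243–255, 2002.

S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. *Journal of Physics A*, 31:9149–9155, 1998.

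C. Giardinà and S. Starr. Variational bounds for the generalized random energy model. *Journal of Statistical Physics*, 127(1), 2007.

A. Giorlandino and S. Goldt. Two failure modes of deep transformers and how to avoid them: A unified theory of signal propagation at initialisation. In *ICLR*, 2026.

D. Panchenko. The Ghirlanda–Guerra identities for mixed $p$-spin model. arXiv:1002.2190, 2010.

J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability*, 25:855–900, 1997.

D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Communications in Mathematical Physics*, 108:225–239, 1987.

M. H. Yassaee, M. R. Aref, and A. Gohari. A technique for deriving one-shot achievability results in network information theory. In *IEEE International Symposium on Information Theory*, 2013.

## A Additional Discussion

### A.1 Additional Related Works

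**Attention at initialization.** Dinan et al. (2023) obtain general second-moment expressions for attention gradients. Giorlandino & Goldt (2026) treat an attention row as the random energy model of Derrida (1981) and locate the transition of $\mathrm U_{\gamma,1}$. The reduction to $\mathrm U$ and $\mathrm J$ is due to the source paper. So are the two devices we reuse in Appendix C: centering the logits, and removing the common token direction through $J_t\mathbf 1=0$.

**Limit laws and Laplace transforms.** The Poisson description of the concentrated regime is due to Ruelle (1987); see Bovier (2006) for convergence proofs. One proves convergence of the extreme logits to a Poisson process, controls the remaining logits in the normalization, and then computes moments of the limit. Alternatively, one writes inverse powers of the softmax denominator as Laplace integrals and finds their asymptotics (Derrida, 1997; Fuchs et al., 2002).

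**Integration by parts.** The closest earlier method is that of Ghirlanda & Guerra (1998). The second identity in Eq. (8) is a linear combination of the integration-by-parts formulas behind their lowest-order relations. At a fixed temperature, those relations require concentration of the energy. This is usually deduced from concentration of the free energy and differentiability of its limit (Chatterjee, 2009; Panchenko, 2010). We obtain it directly in Eq. (12). The first identity in Eq. (8) and the monotonicity of its right side are standard; see Chu & Raginsky (2026, Lemmas 4 and 6).

**The diffuse regime.** Giardinà & Starr (2007, Lemma 2.7) prove decay of $\mathrm U_{\gamma,1}$ as a power of $T$, using concentration of measure and an induction over temperatures. They then reach the low-temperature free energy by convexity, and our passage between the regimes uses the same idea. Applying Jensen's inequality to the other terms of a random denominator is familiar from one-shot coding bounds (Yassaee et al., 2013). We have not seen it applied to a pair of distinct keys to bound this overlap.

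## B Anatomy of the Simplification

The table lists what replaces each part of the original proof.

| Part | Source paper | This paper |
|---|---|---|
| Concentrated regime | Cited $\ell^1$ convergence to a Poisson–Dirichlet law | Monotonicity and one Gaussian integral |
| The constant $\mu(1-\mu)/3$ | Three cited Poisson–Dirichlet moments | One divergence identity |
| Diffuse regime | Gaussian tail asymptotics, a Chernoff bound and a union bound | One use of Jensen's inequality |
| Recurrence | Separate contractions for the paths and weights | One trace identity |

The first three rows are changes of method. They also avoid the prerequisites of the other routes in Appendix A.1: we need no Laplace asymptotics, free-energy limit or concentration inequality. The last row is a shorter organization of the source paper's calculation.

## C Proof of the Gradient Recurrence

**Lemma C.1** (Trace identity). *Let $L,M,R$ be independent square-integrable random matrices with $T$ rows, with $M$ square. Suppose $\mathbb E[LL^\top]=\ell C_x$, $\mathbb E[RR^\top]=\ell'C_y$, and $M\mathbf 1=\epsilon\mathbf 1$ for a constant $\epsilon\in\{0,1\}$. If $\mathbb E[MM^\top]$ has diagonal entries $p$ and off-diagonal entries $q$, then*
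$$\mathbb E\|L^\top MR\|_F^2=\ell\ell'\,T\Big\{(1-y)\big[p+(T-1)xq\big]+\epsilon y\big[1+(T-1)x\big]\Big\}. \tag{9}$$

*Proof.* By independence, the left side is $\ell\ell'\,\mathbb E\operatorname{tr}(C_xMC_yM^\top)$. Substitute $MC_yM^\top=(1-y)MM^\top+\epsilon y\mathbf 1\mathbf 1^\top$. For any $B$, $\operatorname{tr}(C_xB)$ is the sum of the diagonal entries of $B$ plus $x$ times the sum of the others. ∎

*Proof of Theorem 3.3.*

**The overlaps.** The columns of $Q$ and $K$ are independent, with laws $\mathcal N(0,\sigma_Q^2rC_c)$ and $\mathcal N(0,\sigma_K^2rC_c)$. The rows of $G$ are therefore exchangeable, and
$$u=\mathbb E\|a_t\|_2^2,\quad u'=\mathbb E\langle a_t,a_{t'}\rangle,\quad j=\mathbb E\|J_t\|_F^2,\quad j'=\mathbb E\langle J_t,J_{t'}\rangle_F$$
do not depend on the choice of $t\neq t'$.

Let $\Pi=I_T-\mathbf 1\mathbf 1^\top/T$, so that $\Pi C_c\Pi=(1-c)\Pi$. The matrix $G\Pi=d_h^{-1/2}\sum_kQ_{:k}(\Pi K_{:k})^\top$ is a normalized sum of i.i.d. centered matrices whose law does not depend on the widths. Its entries $(t,i)$ and $(t',i')$ have covariance $\gamma(C_c)_{tt'}\Pi_{ii'}$. By the central limit theorem, it converges in law to $\sqrt\gamma Z\Pi$, where $Z$ has i.i.d. $\mathcal N(0,C_c)$ columns. Row-wise softmax ignores the factor $\Pi$, and the overlaps are bounded and continuous. Thus
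$$(u,u',j,j')\to(\mathrm U_{\gamma,1},\mathrm U_{\gamma,c},\mathrm J_{\gamma,1},\mathrm J_{\gamma,c}). \tag{10}$$

**The middle factor.** For $M=A$ we have $(\epsilon,p,q)=(1,u,u')$. For $M=\dot G$, Eq. (1) and $J_t\mathbf 1=0$ give $\dot G\mathbf 1=0$ and, for all $t,t'$,
$$\mathbb E_{W_V}\langle\dot G_t,\dot G_{t'}\rangle=\frac{\sigma_V^2}d\langle Y_t,Y_{t'}\rangle\operatorname{tr}(J_tJ_{t'}XX^\top)=\sigma_V^2r(1-c)\langle Y_t,Y_{t'}\rangle\langle J_t,J_{t'}\rangle_F .$$
Hence $(\epsilon,p,q)=(0,\kappa j,\kappa\dot cj')$, where $\kappa=\sigma_V^2dr\dot r(1-c)$.

**The outer factors.** We read $L$ and $R$ from Eq. (2). Assumption 3.1 supplies the independence. Their expected Gram matrices follow from Assumption 2.1, from $\mathbb E[W_P^\top W_P]=\sigma_P^2I$, and from $\mathbb E[W_PW_P^\top]=\sigma_P^2(d_h/d)I_d$ for $P\in\{Q,K\}$.

| $L^\top MR$ | $L$ | $M$ | $R$ | $\ell\ell'$ | $(x,y)$ | Entries |
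|---|---|---|---|---|---|---|
| $(\dot X^{(V)})^\top$ | $YW_V^\top$ | $A$ | $I_T$ | $\sigma_V^2d\dot r$ | $(\dot c,0)$ | $Td$ |
| $\dot X^{(Q)}$ | $I_T$ | $\dot G$ | $XW_KW_Q^\top/\sqrt{d_h}$ | $\sigma_Q^2\sigma_K^2r$ | $(0,c)$ | $Td$ |
| $(\dot X^{(K)})^\top$ | $XW_QW_K^\top/\sqrt{d_h}$ | $\dot G$ | $I_T$ | $\sigma_Q^2\sigma_K^2r$ | $(c,0)$ | $Td$ |
| $\dot W_Q$ | $X$ | $\dot G$ | $XW_K/\sqrt{d_h}$ | $\sigma_K^2dr^2$ | $(c,c)$ | $dd_h$ |
| $\dot W_K^\top$ | $XW_Q/\sqrt{d_h}$ | $\dot G$ | $X$ | $\sigma_Q^2dr^2$ | $(c,c)$ | $dd_h$ |
| $\dot W_V^\top$ | $Y$ | $A$ | $X$ | $d^2r\dot r$ | $(\dot c,c)$ | $d^2$ |

Apply Eq. (9) to each row and divide by the number of entries. The first three rows give $\sigma_V^2\dot r$ times
$$u+(T-1)\dot cu',\qquad \gamma(1-c)j,\qquad \gamma\big[j+(T-1)c\dot cj'\big].$$
These contributions add by Assumption 3.2, and Eq. (10) turns their sum into Eq. (3). With Eq. (10), the last three rows are exactly Eqs. (4) and (5). ∎

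## D Proof of the Transition

*Proof of Theorem 4.1.* Let $T\ge3$, and write
$$\beta=\sqrt\gamma,\qquad m=\sqrt{2\ln T},\qquad a=\operatorname{softmax}(\beta z),\qquad S=\sum_ia_i^2,\qquad S_3=\sum_ia_i^3.$$
Abbreviate $\mathrm U=\mathrm U_{\gamma,1}$ and $\mathrm J=\mathrm J_{\gamma,1}$. Then $\mathrm U=\mathbb ES$ and $0\le\mathrm J=\mathbb E[S-2S_3+S^2]\le2\mathrm U$.

**Softmax identities.** With $\partial_i=\partial/\partial z_i$, we have $\partial_ia_k=\beta a_k(\delta_{ik}-a_i)$, and so $\partial_iS=2\beta a_i(a_i-S)$. Therefore $\sum_i\partial_ia_i=\beta(1-S)$ and
$$\sum_i\partial_i\big(2a_i^2-a_iS\big)=4\beta(S-S_3)-\beta S(1-S)-2\beta(S_3-S^2)=3\beta\,(S-2S_3+S^2).$$
Taking expectations and integrating by parts proves both identities in Eq. (8).

**Diffuse regime.** Suppose $\beta^2=(1-s)m^2$ with $0<s<1$. The variables $w_i=e^{\beta z_i-\beta^2/2}$ are i.i.d., with
$$\mathbb Ew_i=1,\qquad \mathbb Ew_i^{1+s}=e^{\beta^2s(1+s)/2}=T^{s-s^3}.$$
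We have $a_i=w_i/\sum_kw_k$ and $1-S=\sum_{i\ne k}a_ia_k$. Symmetry and Jensen's inequality in $w_3,\dots,w_T$ give
$$1-\mathrm U=\mathbb E\frac{T(T-1)\,w_1w_2}{(w_1+\dots+w_T)^2}\ge\mathbb E\frac{T(T-1)\,w_1w_2}{(w_1+w_2+T-2)^2}\ge\mathbb E\frac{w_1w_2}{(1+\xi)^2},\qquad \xi=\frac{w_1+w_2}{T-1}.$$
Now $(1+\xi)^{-2}\ge1-2\xi^s$: for $\xi\le1$ the left side is at least $1-2\xi$, and for $\xi>1$ the right side is negative. Since $\mathbb E[w_1w_2]=1$ and $(w_1+w_2)^s\le w_1^s+w_2^s$,
$$\mathrm U\le2\,\mathbb E[w_1w_2\xi^s]\le\frac{4\,T^{s-s^3}}{(T-1)^s}\le8\,T^{-s^3}. \tag{11}$$
For fixed $\lambda<2$, take $s=1-\lambda/2$. Then $\gamma\mathrm J\le16\lambda T^{-s^3}\ln T\to0$, which is the first half of Eq. (6).

**Concentrated regime.** Suppose $\beta\ge m$. For each $z$, the mean $\sum_ia_iz_i$ is nondecreasing in $\beta$, because its derivative is the variance $\sum_ia_iz_i^2-(\sum_ia_iz_i)^2$. Compare it with its value at $m\sqrt{1-s}$, for any $s\in(0,1)$. The first identity in Eq. (8) and the bound (11) give
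$$\mathbb E\sum_ia_iz_i\ \ge\ m\sqrt{1-s}\,\big(1-8T^{-s^3}\big)\ \ge\ m\big(1-s-8T^{-s^3}\big).$$
On the other hand, with $\varphi$ the standard normal density,
$$\mathbb E\sum_ia_i(z_i-m)_+\le T\int_m^\infty x\varphi(x)\,dx=T\varphi(m)=\frac1{\sqrt{2\pi}}<\frac12 .$$
Since $|z_i-m|=(m-z_i)+2(z_i-m)_+$, these two bounds yield
$$\mathbb E\sum_ia_i|z_i-m|\le m\delta_T,\qquad \delta_T=s+8T^{-s^3}+\frac1m. \tag{12}$$
Choose $s=(\ln T)^{-1/4}$. Then $T^{-s^3}=e^{-1/s}$, so $\delta_T$ depends only on $T$ and tends to zero.

Finally, replace the factor $z_i$ by $m$ in both sums of Eq. (8). We have $\sum_ia_i=1$, $\sum_ia_i(2a_i-S)=S$ and $|2a_i-S|\le2$. Bounding the errors by Eq. (12) and dividing by $\beta$ gives, with $\mu=m/\beta\le1$,
$$|1-\mathrm U-\mu|\le\mu\delta_T,\qquad |3\mathrm J-\mu\mathrm U|\le2\mu\delta_T .$$
Hence $|3\mathrm J-\mu(1-\mu)|\le3\mu\delta_T$, which proves Eq. (7). For fixed $\lambda\ge2$ we have $\mu=\sqrt{2/\lambda}$, and therefore
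$$\frac{\gamma\mathrm J}{\ln T}=\lambda\mathrm J\longrightarrow\frac{\lambda\mu(1-\mu)}3=\frac{\sqrt{2\lambda}-2}3. \qquad ∎$$
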